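\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Hoch}{\mathrm{Hoch}}
\newcommand{\Homm}{\mathrm{Hom}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{How Fast the Hochberg and Hommel FWER Can Go to Zero\\ for Positively Correlated Normal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The familywise error rate (FWER) of Bonferroni's method is known to vanish for $n$ one-sided normal tests whose correlations are all at least a fixed $\delta\in(0,1)$. We determine how far this extends to the Hochberg and Hommel procedures, under the global null and at a fixed level. For each procedure we prove a lower bound $n^{-\gamma(\delta)+o(1)}$, with an explicit $\gamma(\delta)<1$, that holds for every such correlation matrix, and we construct matrices attaining it. When the correlations are also at most a fixed $\rho<1$, we find the exponent of the largest possible FWER. For Hommel's procedure it is $\{4/\delta+\rho/(1-\rho)\}^{-1}$, which no equicorrelated matrix in the class attains if $\delta<\rho$. With the lower bound $\delta$ alone, either FWER vanishes if and only if the expected maximum of the statistics diverges.
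\end{abstract}

\section{Introduction}

Test statistics that share a control group, a batch effect or a latent factor are positively correlated. When many such statistics are tested together, a procedure designed to keep the familywise error rate (FWER) below $\alpha$ may spend almost none of this allowance. Proschan and Shaw~\cite{PS} and Das and Bhandari~\cite{DasB} studied this loss for Bonferroni's method. Dey and Bhandari~\cite{DB} proved that its FWER tends to zero for positively equicorrelated normal statistics. Slepian's inequality then gave them the same conclusion whenever the correlations are bounded below by some $\delta>0$.

The usual improvements of Bonferroni's method under positive dependence are the procedures of Hochberg~\cite{Hoch} and Hommel~\cite{Hom}. Both rest on the Simes inequality, which holds for one-sided normal tests with non-negative correlations~\cite{BY}. The work closest to ours is by Dey~\cite{Dey}, who extended the zero limit to step-down procedures under general positive correlation, and to the Hochberg and Hommel procedures under equicorrelation. For the latter two, the passage to general matrices meets two obstacles. Their acceptance regions are not orthants, so Slepian's inequality does not apply to them. Nor is it enough to bound their FWER by the size of the Simes test, since that size has a positive limit under equicorrelation (Finner, Dickhaus and Roters~\cite{FDR}).

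This article finds how fast, how slowly and exactly when these two error rates vanish under the global null. Our foremost result is a lower bound, with the best possible exponent of $n$, over all matrices with correlations at least $\delta$. At $\delta=1/2$, for example, the smallest possible FWER is $\alpha/n$ for Bonferroni, $n^{-1/2+o(1)}$ for Hochberg and $n^{-1/3+o(1)}$ for Hommel. We next find the exponent of the largest FWER when the correlations lie in $[\delta,\rho]\subset(0,1)$. It shows that the reduction to equicorrelation used in~\cite{DB} is false for Hommel's procedure, by a power of $n$. In its place we prove a dimension-free inequality linking the maximum of a normal vector to the number of its low coordinates. This inequality also gives a necessary and sufficient condition for a zero limit when the correlations are at least $\delta$.

Section 2 describes the model and the tools. Section 3 proves the lower and upper bounds and constructs the extremal examples. Section 4 gives the criterion for a zero limit and allows for false null hypotheses. Section 5 tabulates the exponents, and Section 6 concludes.

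\section{Preliminaries}

Let $(X_1,\ldots,X_n)$ be jointly normal with means $\mu_i$, unit variances and correlation matrix $\Sigma_n=(\rho_{ij})$, possibly singular. We test $\mu_i=0$ against $\mu_i>0$ with the $p$-values $P_i=\bar\Phi(X_i)$, where $\bar\Phi=1-\Phi$. Their ordered values are $P_{(1)}\le\cdots\le P_{(n)}$. All means are zero except in Corollary~\ref{cor:strong}. The numbers $\alpha\in(0,1)$ and $0<\delta\le\rho<1$ are fixed. Let $\C_n(\delta)$ be the set of correlation matrices with all $\rho_{ij}\ge\delta$, and let $\C_n(\delta,\rho)$ be the subset with $\rho_{ij}\le\rho$ for $i\ne j$. We write
\[
c_{\alpha,j}=\Phi^{-1}(1-\alpha/j),\qquad \ell=\sqrt{2\ln n},\qquad \sigma=\sqrt{1-\delta},\qquad x_+=\max(x,0),
\]
\[
M=\max_i X_i,\qquad w=w(\Sigma_n)=\EE M,\qquad N(z)=\#\{i:X_i<z\},\qquad N_j=N(c_{\alpha,j}).
\]
Thus $N_j$ counts the $p$-values exceeding $\alpha/j$.

Bonferroni's method makes a rejection when $M>c_{\alpha,n}$. Hochberg's procedure makes one when $P_{(n-j+1)}\le\alpha/j$ for some $j$. Hommel's procedure computes
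\[
h=\max\{i\le n: P_{(n-i+k)}>k\alpha/i\ \text{ for }k=1,\ldots,i\},
\]
with $h=0$ if there is no such $i$, and rejects the hypotheses with $hP_i\le\alpha$. We write $FWER_T(n,\alpha,\Sigma_n)$, or just $FWER_T$, for the probability that procedure $T$ rejects a true null hypothesis. The known results are as follows.

\begin{theorem}[Dey and Bhandari~\cite{DB}]\label{thm:DB}
If $\Sigma_n\in\C_n(\delta)$ for all $n$, the FWER of Bonferroni's method tends to zero.
\end{theorem}

\begin{theorem}[Dey~\cite{Dey}, Theorems 4.1 and 5.2]\label{thm:Dey}
If all correlations equal $\rho\in(0,1)$, then $FWER_\Homm\to0$, and $FWER_\Hoch\to0$ for $\alpha<1/2$.
\end{theorem}

We first express the rejection events through the counts $N_j$.

\begin{lemma}\label{lem:events}
Hochberg's procedure makes a rejection if and only if $N_j<j$ for some $j\le n$, and in that case Hommel's procedure makes one too. For Hommel's procedure to make a rejection, $N_1\bar\Phi(M)\le\alpha$ is necessary and $2N_2\bar\Phi(M)\le\alpha$ is sufficient.
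\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:events}]
The inequality $N_j<j$ restates $P_{(n-j+1)}\le\alpha/j$. Suppose it holds, and let $i\ge j$. Since $(i-j+1)/i\ge1/j$, the condition defining $h$ fails at $k=i-j+1$. Hence $h<j$ and $hP_{(1)}\le\alpha$. The last assertion follows from $N_1\le h\le2N_2$. Indeed, the $N_1$ largest $p$-values all exceed $\alpha$, and at least half of the $h$ largest exceed $\alpha/2$.
\end{proof}

Some standard facts will be used without comment. We have $\bar\Phi(x)\le e^{-x_+^2/2}$, and $\ln\bar\Phi(x)\sim-x^2/2$ as $x\to\infty$. There is a constant $C_\alpha$ with $|c_{\alpha,j}-\sqrt{2\ln j}|\le C_\alpha$ for all $j\ge1$. The maximum of $m$ independent standard normal variables, divided by $\sqrt{2\ln m}$, tends to $1$ in mean. The probability that this ratio is below $1-\eps$ decays faster than any power of $m$. Finally, the Gaussian Poincar\'e inequality shows that a maximum of jointly normal variables with variances at most $1$ has variance at most $1$. We also need two classical theorems.

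\begin{theorem}[Slepian~\cite{Slep}]\label{thm:Slep}
For a centered normal vector with unit variances, the probability that all coordinates are at least $y$ does not decrease when the correlation matrix is replaced by an entrywise larger one.
\end{theorem}

\begin{theorem}[Gaussian isoperimetry~\cite{Bor}]\label{thm:iso}
Let $g$ be a standard normal vector and let $E$ be a closed set with $\PP(g\in E)\ge\bar\Phi(J)$, where $J\ge0$. Then $\PP(\operatorname{dist}(g,E)>J+y)\le\bar\Phi(y)$ for all $y\ge0$.
\end{theorem}

Write $X_i=\ip{v_i}{g}$, where $g$ is standard normal in $\mathbb{R}^n$ and $\ip{v_i}{v_j}=\rho_{ij}$. Suppose $\Sigma_n\in\C_n(\delta)$, and let $p$ be the point of least norm in the convex hull of the $v_i$. Then $\ip{v_i}{p}\ge|p|^2\ge\delta$. With $u=p/|p|$ we obtain
\begin{equation}\label{eq:factor}
X_i=\lambda_i\xi+Y_i,\qquad \xi=\ip{u}{g},\qquad \lambda_i=\ip{v_i}{u}\ge\sqrt\delta,
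\end{equation}
where $(Y_i)$ is independent of $\xi$ and $\operatorname{Var}Y_i\le\sigma^2$. In particular, $0\le w\le\sigma\ell+1$. Also $\EE\max_i(-Y_i)\le w+1$, so $\min_iY_i\ge-w-3$ with probability at least $3/4$. It follows that
\begin{equation}\label{eq:all}
FWER_\Homm\ge FWER_\Hoch\ge\PP(N_1=0)\ge\frac34\,\bar\Phi\Big(\frac{w+3+C_\alpha}{\sqrt\delta}\Big).
\end{equation}
Below, $Z,Z_1,Z_2,\ldots$ denote independent standard normal variables.

\section{Main Results}

We begin with the lower bound, which limits every possible quantitative extension of Theorem~\ref{thm:DB} to the two procedures.

\begin{theorem}\label{thm:fast}
For $\alpha,\delta\in(0,1)$ and $T\in\{\Hoch,\Homm\}$,
\[
\inf_{\Sigma_n\in\C_n(\delta)}FWER_T(n,\alpha,\Sigma_n)=n^{-\gamma_T(\delta)+o(1)}.
\]
Here, with $\delta_0=(7-\sqrt{17})/8\approx0.36$,
\[
\gamma_\Hoch(\delta)=\begin{cases}1-\delta,&\delta\le\frac12,\\[2pt] \dfrac1{4\delta},&\frac12\le\delta\le\frac34,\\[8pt] \dfrac{1-\delta}{\delta},&\delta\ge\frac34,\end{cases}
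\qquad
\gamma_\Homm(\delta)=\begin{cases}\dfrac{1-\sqrt{1-4\delta(1-\delta)^2}}{2\delta},&\delta\le\delta_0,\\[10pt] \dfrac{1-\delta}{\delta(5-4\delta)},&\delta\ge\delta_0.\end{cases}
\]
\end{theorem}

The theorem reflects a trade-off. If $w$ is small, all the statistics can easily become significant together, as in \eqref{eq:all}. If $w$ is large, the maximum is already close to its cutoff. To quantify this, define
\[
I_s(x,t)=\frac{x^2}{\delta}+\frac{\big((t-x)_+^2-s^2\big)_+}{\sigma^2},\qquad t_\Hoch(x)=1,\qquad t_\Homm(x)=\sqrt{1-x^2/\sigma^2},
\]
\[
F_T(s)=\min_{0\le x\le\sigma}I_s(x,t_T(x)),\qquad R_T(s)=\min\{s^2/\delta,\,F_T(s)\}.
\]
The proof has three steps.
\begin{enumerate}
\item If $w\approx s\ell$, we can raise every statistic by $x\ell$ and the maximum to $t\ell$ at a cost of $n^{-I_s(x,t)}$ in probability, whatever the matrix.
\item For each $s$, a block matrix has FWER at most $n^{-R_T(s)+o(1)}$.
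\item The maximum of $R_T$ is $\gamma_T(\delta)$.
\end{enumerate}

The first step uses the fact that moving $g$ in the direction of a maximizing $v_i$ preserves the maximizer. The same monotonicity underlies the density bound for Gaussian maxima in~\cite{CCK}.

\begin{lemma}\label{lem:shift}
Suppose $\Sigma_n\in\C_n(\delta)$ and $w/\ell\to s$. For fixed $x,t\ge0$, $z\in\mathbb{R}$ and $\eps>0$,
\[
\PP\big(M\ge(t-\eps)\ell,\ N(z)\le n^{1-x^2/\sigma^2+\eps}\big)\ge n^{-I_s(x,t)-o(1)}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:shift}]
We may assume $x\ge\delta(t-s)$. Otherwise, raising $x$ to $\delta(t-s)$ shrinks the event and lowers $I_s(x,t)$, because $x^2/\delta+(t-x)^2/\sigma^2$ decreases on $[0,\delta t]$.

We first find uniformly bounded $a_i,b_i\ge0$ such that
\begin{equation}\label{eq:ab}
\sqrt\delta\,a_i+\delta b_i=x,\qquad \lambda_ia_i+b_i\ge t-s,\qquad |a_iu+b_iv_i|^2+2sb_i\le I_s(x,t).
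\end{equation}
If $t-x\le s$, take $a_i=x/\sqrt\delta$ and $b_i=0$. Otherwise put $\bar b=(t-x-s)/\sigma^2$ and $a(b)=(x-\delta b)/\sqrt\delta$. Our assumption on $x$ gives $a(b)\ge0$ on $[0,\bar b]$. Moreover $\lambda_ia(\bar b)+\bar b\ge x+\sigma^2\bar b=t-s$. Let $b_i$ be the least $b\in[0,\bar b]$ with $\lambda_ia(b)+b\ge t-s$, and let $a_i=a(b_i)$. Either $b_i=0$ or this inequality is an equality. In both cases
\[
|a_iu+b_iv_i|^2+2sb_i=a_i^2+2tb_i-b_i^2=\frac{x^2}{\delta}+2(t-x)b_i-\sigma^2b_i^2 .
\]
The right side increases in $b_i\in[0,\bar b]$ and equals $I_s(x,t)$ at $\bar b$. This proves \eqref{eq:ab}.

Let $A$ be the set of values of $g$ for which
\[
|\xi|\le3,\qquad |M-w|\le3,\qquad N(z-x\ell)\le n^{1-x^2/\sigma^2+\eps}.
\]
When $|\xi|\le3$, the last count is at most $\#\{j:Y_j<z+3-x\ell\}$, whose mean is at most $n^{1-x^2/\sigma^2+o(1)}$. The Chebyshev and Markov inequalities therefore give $\PP(g\in A)\ge1/2$ for large $n$. Split $A$ into sets $A_i$ according to the least index $i$ with $X_i=M$, and put
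\[
H_i=\lceil\ell a_i\rceil u+\ell b_iv_i .
\]
By \eqref{eq:ab}, adding $H_i$ to $g$ raises every $X_j$ by at least $x\ell$, and raises $X_i$ by at least $(t-s)\ell$. Hence, for large $n$, all the sets $A_i+H_i$ lie in the event of the lemma.

Since $\rho_{ij}\le1$, the least maximizing index on $A_i+\ell b_iv_i$ is still $i$, so these sets are disjoint. The integers $\lceil\ell a_i\rceil$ take $O(\ell)$ values. Thus each point belongs to $O(\ell)$ of the sets $A_i+H_i$. On $A_i$ we have $\ip{g}{H_i}=sb_i\ell^2+o(\ell^2)$, uniformly in $i$. By \eqref{eq:ab} and $n=e^{\ell^2/2}$,
\[
\PP(g\in A_i+H_i)=\EE\big[e^{-\ip{g}{H_i}-|H_i|^2/2};\,g\in A_i\big]\ge n^{-I_s(x,t)-o(1)}\,\PP(g\in A_i).
\]
Summing over $i$ and dividing by $O(\ell)$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:block}
Let $0<s\le\sigma$. Divide the indices into $m=\lceil n^{s^2/\sigma^2}\rceil$ blocks whose sizes differ by at most one, and set $X_i=\sqrt\delta Z+\sigma Z_k$ for $i$ in block $k$. Then $\Sigma_n\in\C_n(\delta)$, $w/\ell\to s$, and $FWER_T\le n^{-R_T(s)+o(1)}$ for both procedures.
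\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:block}]
Only the last assertion needs proof. Fix $\eps\in(0,s)$ and put $x=\sqrt\delta Z_+/\ell$. Then $\PP(x>s-\eps)\le n^{-(s-\eps)^2/\delta}$. Condition on a value of $Z$ with $x\le s-\eps$. All estimates below are uniform in this value.

For $1\le j\le n$ write $j=n^{y^2}$ with $y\in[0,1]$. The number of blocks below $c_{\alpha,j}$ is binomial, with success probability at least $n^{-(x-y)_+^2/\sigma^2-o(1)}$. Its mean is therefore at least a fixed positive power of $n$. Each block has at least $n/(2m)$ members. By Chernoff's bound, outside an event of probability smaller than any power of $1/n$,
\begin{equation}\label{eq:counts}
N_j\ge n^{1-(x-y)_+^2/\sigma^2-o(1)}\qquad\text{for all }j\le n.
\end{equation}

Assume \eqref{eq:counts}. Taking $j=1$ and using Lemma~\ref{lem:events}, a Hommel rejection forces $M\ge(t_\Homm(x)-o(1))\ell$. A Hochberg rejection gives some $j$ with $N_j<j$, and hence $y^2+(x-y)_+^2/\sigma^2\ge1-o(1)$. If $y\le x$, the left side is at most $x^2/\sigma^2\le(s-\eps)^2/\sigma^2<1$, which is impossible for large $n$. So $y\ge1-o(1)$ and $M\ge c_{\alpha,j}\ge(1-o(1))\ell$.

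Thus a rejection by $T$ forces $M\ge(t_T(x)-o(1))\ell$. The union bound over blocks gives
\[
\PP(M\ge t\ell\mid Z)\le2n^{-((t-x)_+^2-s^2)_+/\sigma^2}.
\]
The variable $x$ has an atom at $0$, and density $O(\ell)n^{-x^2/\delta}$ on $(0,\infty)$. Integration yields $FWER_T\le n^{-(s-\eps)^2/\delta}+n^{-F_T(s)+o(1)}$. Now let $\eps\downarrow0$.
\end{proof}

\begin{lemma}\label{lem:opt}
The maximum of $R_T$ on $[0,\sigma]$ is $\gamma_T(\delta)$. It is attained at $s_T=\sqrt{\delta\gamma_T(\delta)}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:opt}]
The function $F_T$ is continuous and non-increasing. So the maximum is $s_*^2/\delta$, attained at the largest $s_*\in[0,\sigma]$ with $F_T(s_*)\ge s_*^2/\delta$. The inequality $I_s(x,t)\ge s^2/\delta$ holds if and only if $x\ge s$ or $\sigma^2x^2+\delta(t-x)_+^2\ge s^2$. Therefore
\[
s_*^2=\min\Big\{\sigma^2,\ \min_{0\le x\le\sigma}Q(x)\Big\},\qquad Q(x)=\sigma^2x^2+\delta\max\{x,\,t_T(x)-x\}^2 .
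\]

For Hochberg's procedure we may let $x$ range over $[0,\infty)$, because $Q(x)\ge x^2$. Here $Q(x)=(x-\delta)^2+\delta(1-\delta)$ for $x\le1/2$, and $Q(x)=x^2$ for $x\ge1/2$. The minimum is $\delta(1-\delta)$ if $\delta\le1/2$, and $1/4$ otherwise. Comparing it with $\sigma^2$ gives $\gamma_\Hoch$.

For Hommel's procedure put $x=\sigma\sin\theta$ with $\theta\in[0,\pi/2]$, and let $\tan\theta_0=1/(2\sigma)$. For $\theta\ge\theta_0$ we have $Q=x^2$, which increases from $(1-\delta)/(5-4\delta)$. For $\theta\le\theta_0$,
\[
2Q=1-(1-2\delta)\cos2\theta-2\delta\sigma\sin2\theta .
\]
On $[0,\pi/2]$ this expression first decreases to $1-\sqrt{1-4\delta(1-\delta)^2}$ and then increases. Its derivative at $\theta_0$ has the sign of $4\delta^2-7\delta+2$. Its minimizer therefore lies in $[0,\theta_0]$ exactly when $\delta\le\delta_0$. For larger $\delta$, the minimum of $Q$ is at $\theta_0$. This gives $\gamma_\Homm$.
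\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fast}]
Lemma~\ref{lem:block} with $s=s_T$ gives the upper bound. For the lower bound, take any $\Sigma_n\in\C_n(\delta)$. It suffices to work along subsequences on which $w/\ell\to s\in[0,\sigma]$. By \eqref{eq:all}, $FWER_T\ge n^{-s^2/\delta-o(1)}$.

Next fix $x\in[0,\sigma]$ and $t>t_T(x)$. Choose $\eps\in(0,t)$ with $(t-\eps)^2>t_T(x)^2+\eps$, and apply Lemma~\ref{lem:shift} with $z=c_{\alpha,2}$. For large $n$ its event implies $n\bar\Phi(M)\le\alpha$ when $T=\Hoch$, and $2N_2\bar\Phi(M)\le\alpha$ when $T=\Homm$. In either case $T$ makes a rejection. Letting $t\downarrow t_T(x)$ and minimizing over $x$ gives $FWER_T\ge n^{-F_T(s)-o(1)}$. Hence $FWER_T\ge n^{-R_T(s)-o(1)}$, and Lemma~\ref{lem:opt} completes the proof.
\end{proof}

\begin{remark}
The infimum is the same over positive definite matrices. The boundary of each rejection region lies in finitely many hyperplanes $\{X_i=c\}$, so the FWER is continuous in $\Sigma_n$. We may therefore mix any $\Sigma_n$ with a small multiple of the $\delta$-equicorrelated matrix.
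\end{remark}

We now turn from the most favorable matrices to the least favorable ones. Put
\[
\beta(\delta)=\frac{(1-\sqrt{1-\delta})^2}{\delta}=\frac{1-\sigma}{1+\sigma},
\]
an increasing function of $\delta$ with values in $(0,1)$.

\begin{theorem}\label{thm:slow}
For $\alpha\in(0,1)$ and $0<\delta\le\rho<1$,
\begin{align*}
\sup_{\Sigma_n\in\C_n(\delta,\rho)}FWER_\Hoch(n,\alpha,\Sigma_n)&=n^{-\min\{\beta(\delta),\,(1-\rho)/\rho\}+o(1)},\\
\sup_{\Sigma_n\in\C_n(\delta,\rho)}FWER_\Homm(n,\alpha,\Sigma_n)&=n^{-\{4/\delta+\rho/(1-\rho)\}^{-1}+o(1)}.
\end{align*}
\end{theorem}

A Hommel rejection needs $M$ to be large while $N_1$ is small. The main task is to show that these two events cannot both be too likely, whatever the dimension. We prepare for this with a bound for a fixed set of vectors. Let $\Gamma_k$ denote a sum of $k$ independent standard exponential variables.

\begin{lemma}\label{lem:cap}
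Let $\nu\ge0$ and $r_0\in(0,1]$. Let $D$ be a set of at most $e^{\nu^2/2}$ unit vectors, and let $f$ be a unit vector with $\ip{v}{f}\ge\sqrt{r_0}$ for all $v\in D$. There is a function $W\ge0$ of the standard normal vector $g$, with $W^2/2$ stochastically at most $\Gamma_2$, such that every $v\in D$ satisfies
\[
\ip{v}{g}\le\max_{r_0\le r\le1}\big\{\sqrt r\,W+\sqrt{1-r}\,\nu\big\}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:cap}]
We may assume $D\neq\emptyset$. Write $\ip{v}{g}=\lambda\ip{f}{g}+\sqrt{1-\lambda^2}\,\eta_v$, where $\lambda=\ip vf$. The family $(\eta_v)$ is independent of $\ip fg$, and each $\eta_v$ is standard normal (or zero, if $\lambda=1$). Define $\zeta,W\ge0$ by
\[
\zeta^2=\big((\max_v\eta_v)_+^2-\nu^2\big)_+,\qquad W^2=\ip{f}{g}_+^2+\zeta^2 .
\]
The variables $\ip fg_+^2/2$ and $\zeta^2/2$ are independent. Each exceeds $y\ge0$ with probability at most $e^{-y}$, the second by the union bound. This gives the stochastic bound.

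For a suitable $\theta\in[0,\pi/2]$ we have $\eta_v\le\sqrt{\nu^2+\zeta^2}=\nu\cos\theta+\zeta\sin\theta$. The Cauchy--Schwarz inequality now gives $\ip vg\le\sqrt r\,W+\sqrt{1-r}\,\nu$ with $r=\lambda^2+(1-\lambda^2)\sin^2\theta\ge r_0$.
\end{proof}

The next lemma takes the place of Slepian's inequality. Splitting a Gaussian field into two independent parts to study its level sets is an idea used by Chatterjee, Dembo and Ding~\cite{CDD}. Here the splitting time is chosen along a Brownian path. At that time the maximizer is confined both to a small set and to a spherical cap, and the combination gives the sharp constant. Define
\[
\Psi(\nu,J,x)=\max_{\delta\le r\le1}\Big\{\sqrt{(1-r)\nu^2+rJ^2}+\sqrt r\,x\Big\}.
\]

\begin{lemma}\label{lem:key}
For $z\in\mathbb{R}$ and $\eps>0$ there is a constant $C=C(\delta,z,\eps)$ with the following property. If $\Sigma_n\in\C_n(\delta)$ and $\nu,J\ge0$ satisfy $\PP(N(z)\le e^{\nu^2/2})\ge e^{-J^2/2}$, then
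\[
\PP\big(M>(1+\eps)\Psi(\nu,J,x)+C\big)\le C(1+x^4)e^{-x^2/2}\qquad\text{for all }x\ge0 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Fix an integer $m\ge2$ with $\sqrt{(m+1)/(m-1)}\le1+\eps$. Let $G$ be the finite set of numbers $\delta(1+1/m)^j\le1$, where $j=0,1,\ldots$. The set
\[
E=\big\{y\in\mathbb{R}^n:\#\{i:\ip{v_i}{y}>-z\}\le e^{\nu^2/2}\big\}
\]
is closed. By symmetry, $\PP(g\in E)\ge e^{-J^2/2}\ge\bar\Phi(J)$.

Let $(B_t)$ be a standard Brownian motion in $\mathbb{R}^n$ with $B_1=g$. For $0\le k<m$ put $a_k=\sqrt{k/m}$ and $b_k=\sqrt{1-(k+1)/m}$, so that $a_k^2+b_k^2=1-1/m$. For $1\le k<m$ choose measurably a point $y_k\in E$ nearest to $B_{k/m}/a_k$, and set
\[
d_k=B_{k/m}/a_k-y_k,\qquad S_k=\{i:\ip{v_i}{y_k}>-z\}.
\]
These sets have at most $e^{\nu^2/2}$ elements. Also set $d_0=0$, $S_0=\emptyset$ and $S_m=\{1,\ldots,n\}$. Put $V_k=(|d_k|-J)_+$. By Theorem~\ref{thm:iso}, $V_k^2/2$ is stochastically at most $\Gamma_1$.

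For $0\le k\le m-2$ and $r_0\in G$, let $f$ be the vector $u$ of \eqref{eq:factor} if $r_0=\delta$ or $d_k=0$, and let $f=d_k/|d_k|$ otherwise. Both $f$ and
\[
D_{k,r_0}=\{v_i:i\in S_{k+1},\ \ip{v_i}{f}\ge\sqrt{r_0}\}
\]
are determined by the path up to time $(k+1)/m$. The standard normal vector $g_k=(B_1-B_{(k+1)/m})/b_k$ is independent of that path. Apply Lemma~\ref{lem:cap} conditionally to $D_{k,r_0}$, $f$ and $g_k$, and call the resulting variable $W_{k,r_0}$. Put $W_{m-1,r_0}=0$. Each $(V_k^2+W_{k,r_0}^2)/2$ is then stochastically at most $\Gamma_3$. Hence
\begin{equation}\label{eq:U}
U=\max_{k,r_0}\sqrt{V_k^2+W_{k,r_0}^2}\qquad\text{satisfies}\qquad \PP(U>x)\le2m|G|(1+x^4)e^{-x^2/2}.
\end{equation}

Let $i^*$ be the least index with $X_{i^*}=M$, and write $v=v_{i^*}$. The process $B_t-tB_1$ is independent of $g$, and $v$ is a unit vector determined by $g$. So $\ip{v}{B_t}-tM$, $0\le t\le 1$, is a standard Brownian bridge independent of $g$. The event $\Omega$ that this bridge stays in $[-1,1]$ is independent of $M$, and $\PP(\Omega)\ge1-2e^{-2}>1/2$.

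Work on $\Omega\cap\{M>0\}$. Since $S_0$ is empty and $S_m$ contains every index, there is $k<m$ with $i^*\in S_{k+1}\setminus S_k$. Let $\lambda=\ip{v}{d_k}_+/|d_k|$, with $\lambda=0$ if $d_k=0$. Let $r_0$ be the largest element of $G$ not exceeding $\max(\delta,\lambda^2)$, so that $\lambda^2\le(1+1/m)r_0$. Put $C_1=\sqrt m+|z|$.

If $k\le m-2$, then $v\in D_{k,r_0}$ and $\ip{v}{g_k}\ge b_kM-1/b_k$. Thus, for some $r\in[r_0,1]$,
\begin{equation}\label{eq:future}
b_kM-C_1\le\sqrt{1-r}\,\nu+\sqrt r\,W_{k,r_0}.
\end{equation}
If $k=m-1$, then $b_k=0$ and \eqref{eq:future} holds with $r=r_0$.

If $k\ge1$, then $i^*\notin S_k$ gives $\ip{v}{y_k}\le-z$, while $\ip{v}{B_{k/m}}/a_k\ge a_kM-1/a_k$. Therefore
\begin{equation}\label{eq:past}
a_kM-C_1\le\ip{v}{d_k}\le\lambda|d_k|\le\sqrt{1+1/m}\,\big(\sqrt r\,J+\sqrt r\,V_k\big).
\end{equation}
This also holds for $k=0$, since $a_0=0$.

Use \eqref{eq:future} and \eqref{eq:past} to bound the length of the plane vector $(a_kM,b_kM)$. The triangle inequality gives
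\[
\sqrt{1-1/m}\;M\le2C_1+\sqrt{1+1/m}\,\Big(\sqrt{(1-r)\nu^2+rJ^2}+\sqrt r\,U\Big).
\]
So $M\le(1+\eps)\Psi(\nu,J,U)+3C_1$ on $\Omega$, the case $M\le0$ being trivial. As $\Omega$ is independent of $M$,
\[
\tfrac12\,\PP\big(M>(1+\eps)\Psi(\nu,J,x)+3C_1\big)\le\PP(U>x).
\]
The lemma follows from \eqref{eq:U}.
\end{proof}

\begin{lemma}\label{lem:homtail}
As $\nu\to\infty$, uniformly in $n$ and in $\Sigma_n\in\C_n(\delta)$,
\[
FWER_\Homm\le\PP\big(N_1\le e^{\nu^2/2}\big)+e^{-(\delta/8-o(1))\nu^2}.
\]
Also, as $n\to\infty$, uniformly in $\Sigma_n\in\C_n(\delta)$ and $K\ge1$,
\[
FWER_\Hoch\le\PP(N_j<j\text{ for some }j\le K)+2/K+n^{-\beta(\delta)+o(1)}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:homtail}]
Fix $0<\theta<\sqrt\delta/2$. Squaring shows that $\sqrt{1-r+r\theta^2}<1-\sqrt r\,\theta$ for all $r\in[\delta,1]$. We can therefore choose $\eps>0$ with $(1+\eps)\Psi(1,\theta,\theta)<1$.

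For an integer $k\ge1$, let $q_k$ be the probability that Hommel's procedure makes a rejection and $e^{(k-1)^2/2}<N_1\le e^{k^2/2}$. By Lemma~\ref{lem:events}, $q_k\le\PP(M\ge k-1-C_\alpha)$. If $q_k\ge e^{-\theta^2k^2/2}$, then Lemma~\ref{lem:key} applies with $z=c_{\alpha,1}$ and $(\nu,J,x)=(k,\theta k,\theta k)$. Since $\Psi$ is homogeneous of degree one, it gives
\[
q_k\le C(1+k^4)e^{-\theta^2k^2/2}
\]
for all $k$ exceeding a constant that depends only on $\alpha,\delta,\theta$. If $q_k<e^{-\theta^2k^2/2}$, the same bound holds trivially, as we may take $C\ge1$. Summing over $k\ge\nu$ and letting $\theta\uparrow\sqrt\delta/2$ proves the first assertion.

For the second, suppose $N_j<j$ with $K<j\le n/2$. Then more than half of the $p$-values are at most $\alpha/K$. By Markov's inequality this has probability at most $2/K$. Suppose instead that $N_j<j$ with $n/2<j\le n$. Then $M\ge\ell-O(1)$. Lemma~\ref{lem:cap} with $D=\{v_1,\ldots,v_n\}$, $f=u$, $r_0=\delta$ and $\nu=\ell$ shows that $W\ge\sqrt{\beta(\delta)}\,\ell-O(1)$. This has probability at most $n^{-\beta(\delta)+o(1)}$.
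\end{proof}

The upper bound $\rho$ on the correlations enters through one more lemma. The exponent $(1-\rho)/\rho$ in its case $t=\tau=0$ is familiar from lower tails of Gaussian maxima; see Lopes and Yao~\cite{LY}.

\begin{lemma}\label{lem:thin}
Fix $t\ge0$ and $\tau\in[0,1)$. Uniformly in $\Sigma_n\in\C_n(\delta,\rho)$,
\[
\PP\big(N(t\ell-C_\alpha)\le n^\tau\big)\le n^{-(t+\sqrt{(1-\rho)(1-\tau)})^2/\rho+o(1)}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:thin}]
Choose $m=\lfloor n^{1-\tau}/2\rfloor$ distinct indices uniformly at random, independently of $g$. On the event in question, all the chosen statistics are at least $t\ell-C_\alpha$ with conditional probability at least $1/2$. By Theorem~\ref{thm:Slep}, the event therefore has probability at most
\[
2\,\PP\Big(\sqrt\rho\,Z\ge t\ell-C_\alpha+\sqrt{1-\rho}\,\max_{k\le m}Z_k\Big).
\]
For any $\eps>0$, the maximum exceeds $(1-\eps)\sqrt{1-\tau}\,\ell$ outside an event of probability smaller than any power of $1/n$. The normal tail bound for $Z$ finishes the proof.
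\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:slow}]
Consider Hommel's procedure first. Put $\gamma=\{4/\delta+\rho/(1-\rho)\}^{-1}$ and $\tau=4\gamma/\delta\in(0,1)$. Then
\[
\delta\tau/4=(1-\tau)(1-\rho)/\rho=\gamma .
\]
Lemma~\ref{lem:homtail} with $\nu=\sqrt\tau\,\ell$ and Lemma~\ref{lem:thin} with $t=0$ give $FWER_\Homm\le n^{-\gamma+o(1)}$.

To attain this bound, put $a=\gamma\{4/\delta+\delta/(1-\delta)\}\in(0,1]$ and
\[
X_i=\begin{cases}\sqrt\delta\,Z+\sqrt{1-\delta}\,Z_i,&i\le n^a,\\ \sqrt\rho\,Z+\sqrt{1-\rho}\,Z_i,&n^a<i\le n.\end{cases}
\]
Each correlation is $\delta$, $\sqrt{\delta\rho}$ or $\rho$. Direct calculation gives
\[
\sqrt{\delta\gamma}+\sqrt{(1-\delta)a}=\sqrt\tau,\qquad a-\frac{\delta\gamma}{1-\delta}=1-\frac{\rho\gamma}{1-\rho}=\tau .
\]
Condition on $Z\ge(\sqrt\gamma+\eps)\ell$. By the first identity, the maximum over the first group exceeds $\sqrt\tau\,\ell$ with probability tending to one, and then $\bar\Phi(M)\le n^{-\tau}$. By the second, the conditional mean of $N_2$ is $o(n^\tau)$. Thus $2N_2\bar\Phi(M)\le\alpha$ with conditional probability tending to one. This gives $FWER_\Homm\ge n^{-(\sqrt\gamma+\eps)^2-o(1)}$ for every $\eps>0$.

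For Hochberg's procedure, use Lemma~\ref{lem:homtail} with $K=n^{\beta(\delta)}$. For small $\eps>0$, cover $[1,K]$ by finitely many intervals $[n^\tau,n^{\tau+\eps}]$ with $0\le\tau<1-\eps$. If $N_j<j$ for some $j$ in such an interval, then $N(\sqrt\tau\,\ell-C_\alpha)\le n^{\tau+\eps}$. Lemma~\ref{lem:thin} bounds the probability of this event with an exponent of at least
\[
\frac{\tau+(1-\rho)(1-\tau-\eps)}{\rho}\ge\frac{(1-\rho)(1-\eps)}{\rho}.
\]
Letting $\eps\downarrow0$ proves the upper bound.

Two equicorrelated matrices give the matching lower bound. Under equicorrelation $\rho$, apply \eqref{eq:all} with $\rho$ in place of $\delta$ to get $FWER_\Hoch\ge n^{-(1-\rho)/\rho-o(1)}$. Under equicorrelation $\delta$, write $X_i=\sqrt\delta Z+\sigma Z_i$. Given $\sqrt\delta Z\ge(1-\sigma+\eps)\ell$, we have $M>c_{\alpha,n}$ with probability tending to one. Hence $FWER_\Hoch\ge n^{-\beta(\delta)-o(1)}$.
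\end{proof}

\begin{remark}\label{rem:equi}
Taking $\delta=\rho$ gives the exact exponents in Theorem~\ref{thm:Dey}, for every $\alpha\in(0,1)$:
\[
\min\Big\{\beta(\rho),\frac{1-\rho}{\rho}\Big\}\ \text{ for Hochberg},\qquad \frac{\rho(1-\rho)}{(2-\rho)^2}\ \text{ for Hommel}.
\]
The first is at most $1/3$, attained at $\rho=3/4$. The second is strictly smaller than the first for every $\rho$, and is at most $1/8$, attained at $\rho=2/3$. The proofs also contain the elementary fact that the equicorrelated Bonferroni exponent is $\beta(\rho)$. This is smaller than the value $\rho/(1-\rho)$ suggested by Remark 1 of~\cite{DB}.
\end{remark}

\begin{remark}
If $\delta<\rho$, then $4/\delta+\rho/(1-\rho)>4/r+r/(1-r)$ for every $r\in[\delta,\rho]$. The Hommel FWER in the two-group example therefore exceeds, by a power of $n$, its value at every equicorrelated matrix in $\C_n(\delta,\rho)$.
\end{remark}

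\section{When the FWER goes to zero}

Without an upper bound on the correlations, the FWER of the two procedures need not vanish. The deciding quantity is the expected maximum $w$. Put
\[
\kappa_\Hoch(\delta)=\min\Big\{1,\frac{\beta(\delta)}{1-\delta}\Big\},\qquad \kappa_\Homm(\delta)=\frac{\delta}{(2-\delta)^2}.
\]

\begin{theorem}\label{thm:width}
Let $\alpha,\delta\in(0,1)$, $\Sigma_n\in\C_n(\delta)$ and $T\in\{\Hoch,\Homm\}$. Then $FWER_T\to0$ if and only if $w(\Sigma_n)\to\infty$. In that case
\[
\exp\Big\{-\Big(\frac1\delta+o(1)\Big)\frac{w^2}2\Big\}\le FWER_T(n,\alpha,\Sigma_n)\le\exp\Big\{-\big(\kappa_T(\delta)-o(1)\big)\frac{w^2}2\Big\}.
\]
Neither constant can be improved, for either procedure and any $\delta$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:width}]
Inequality \eqref{eq:all} gives the lower bound, and shows that $w\to\infty$ is necessary for a zero limit. Suppose now that $w\to\infty$. We claim that, for fixed $b\in[1,1/\sigma)$,
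\begin{equation}\label{eq:few}
\PP\big(N_1\le e^{b^2w^2/2}\big)\le e^{-(\kappa-o(1))w^2/2},\qquad\text{where }\kappa=\frac{1-\sigma^2b^2}{\delta}\in(0,1].
\end{equation}
If not, the probability is at least $e^{-\kappa'w^2/2}$ along a subsequence, for some $\kappa'\in(0,\kappa)$. Since $b^2>\kappa'$,
\[
\Psi(bw,\sqrt{\kappa'}\,w,x)\le w\sqrt{\sigma^2b^2+\delta\kappa'}+x,\qquad\text{and}\qquad \sigma^2b^2+\delta\kappa'<1 .
\]
Apply Lemma~\ref{lem:key} with a small $\eps$ and a large constant $x$. It gives $\PP(M\ge w-2)\le1/2$ for large $n$ in the subsequence. This contradicts $\operatorname{Var}M\le1$ and proves \eqref{eq:few}.

For Hommel's procedure take $b=2/(2-\delta)$. Then $\kappa=\delta b^2/4=\kappa_\Homm(\delta)$, and Lemma~\ref{lem:homtail} with $\nu=bw$ gives the upper bound. For Hochberg's procedure use Lemma~\ref{lem:homtail} with $K=e^{w^2/2}$. Since $N_1\le N_j$, the first term there is bounded by \eqref{eq:few} with $b=1$ and $\kappa=1$. For the last term, $w\le\sigma\ell+1$ gives $\ln n\ge(1-o(1))w^2/(2\sigma^2)$. The upper bound follows.

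It remains to check sharpness. The example of Lemma~\ref{lem:block} with $s=s_T$ has $w^2/2\sim s_T^2\ln n$ and $FWER_T=n^{-s_T^2/\delta+o(1)}$, so it attains $1/\delta$. Under equicorrelation $\rho\ge\delta$ we have $w^2/2\sim(1-\rho)\ln n$. By Remark~\ref{rem:equi}, $-2w^{-2}\ln FWER_T$ then tends to $\rho/(2-\rho)^2$ for Hommel, and to $\min\{\beta(\rho)/(1-\rho),1/\rho\}$ for Hochberg. The choices $\rho=\delta$ and $\rho\uparrow1$ show that $\kappa_T(\delta)$ cannot be increased.
\end{proof}

As an example, let $X_i=\sqrt{1-\eps_i^2}\,Z+\eps_iZ_i$ with $\eps_i^2=1/(2+\ln i)$. Every $\Sigma_n$ is positive definite and belongs to $\C_n(1/2)$. For $y\ge2$ we have $\sum_i\PP(\eps_iZ_i>y)\le2e^{-y^2}$, so $w$ is bounded. The Bonferroni FWER tends to zero by Theorem~\ref{thm:DB}, while the Hochberg and Hommel error rates stay bounded away from zero.

The upper bounds for Hommel's procedure carry over to arbitrary means.

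\begin{corollary}\label{cor:strong}
Suppose $n_0$ of the null hypotheses are true, and that their statistics have correlation matrix $\Sigma^0\in\C_{n_0}(\delta)$. Let the other means and correlations be arbitrary. If $w(\Sigma^0)\to\infty$, both procedures have FWER at most $\exp\{-(\kappa_\Homm(\delta)-o(1))w(\Sigma^0)^2/2\}$. If $\Sigma^0\in\C_{n_0}(\delta,\rho)$ and $n_0\to\infty$, both have FWER at most $n_0^{-\{4/\delta+\rho/(1-\rho)\}^{-1}+o(1)}$.
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor:strong}]
Every hypothesis rejected by Hochberg's procedure is rejected by Hommel's~\cite{Hom2}. Hommel's procedure rejects a hypothesis exactly when the Simes test rejects every subfamily containing it~\cite{Hom}. A rejected true null is therefore also rejected when Hommel's procedure is applied to the true nulls alone. So both error rates are at most the global null value $FWER_\Homm(n_0,\alpha,\Sigma^0)$, and Theorems~\ref{thm:width} and~\ref{thm:slow} apply.
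\end{proof}

\section{Numerical Illustration}

Table~\ref{tab} evaluates the formulas of Remark~\ref{rem:equi} and Theorem~\ref{thm:fast}; no simulation is involved. Under weak equicorrelation the three procedures have similar exponents, although other matrices in $\C_n(\delta)$ give a much faster decay. Under strong equicorrelation the procedures separate. For $\delta\ge3/4$ the equicorrelated matrix attains the fastest possible decay for Hochberg's procedure.

\begin{table}[ht]
\centering
\caption{Exponents $\gamma$ in $FWER=n^{-\gamma+o(1)}$ under the global null}\label{tab}
\medskip
\begin{tabular}{lcccccc}
\hline
&\multicolumn{3}{c}{Equicorrelation $\delta$}&\multicolumn{3}{c}{Smallest FWER over $\C_n(\delta)$}\\
$\delta$&Bonferroni&Hochberg&Hommel&Bonferroni&Hochberg&Hommel\\
\hline
0.10&.026&.026&.025&1&.900&.889\\
0.25&.072&.072&.061&1&.750&.677\\
0.50&.172&.172&.111&1&.500&.333\\
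0.75&.333&.333&.120&1&.333&.167\\
0.90&.519&.111&.074&1&.111&.079\\
\hline
\end{tabular}
\end{table}

\section{Concluding Remarks}

A positive lower bound on the correlations is enough to send the Bonferroni FWER to zero. Under the global null, the Hochberg and Hommel procedures need exactly one more condition, a divergent expected maximum. Even then, their error rates cannot fall below the powers of $n$ in Theorem~\ref{thm:fast}. The two procedures also differ from each other, with Hommel's FWER exceeding Hochberg's by a power of $n$ under every fixed equicorrelation in $(0,1)$.

Our results concern one-sided tests with fixed $\alpha$ and $\delta$, and they identify exponents only. The $n^{o(1)}$ factors, which carry the dependence on $\alpha$ and may matter at moderate $n$, are not determined here.

\end{document}
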